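# Using Regularized Property Elicitation to Understand Nonseparable Scoring Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Models that predict several statistics are usually trained on a sum of losses, one for each statistic. For means, and for ratios of means with a common denominator, there are also losses that couple the predictions. Frongillo and Kash (2015) conjectured that, up to link functions, no other vector of statistics admits such a *nonseparable* loss. We treat the coupling term as a regularizer and show that the conjecture is false, even for analytic statistics of four outcomes. We then show that continuity of the loss is the missing hypothesis. On any outcome space, a smooth, nonredundant vector of statistics has a continuous nonseparable loss if and only if two or more of its coordinates locally form a link of a ratio of expectations. For analytic statistics the conclusion is global. For analytic pairs, we also determine when coupling is possible with no regularity assumption on the loss.

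## 1 Introduction

Forecasters and learning algorithms often report several statistics of one distribution, such as a list of quantiles or the risks of several people. Property elicitation asks which losses make the correct report optimal. When each statistic has a loss of its own, the sum of these losses works. Such a *separable* loss scores each error in isolation, so it cannot express that two errors compound or offset each other. For a vector of means one can do more, since every positive definite quadratic form in the errors elicits the vector.

Frongillo and Kash [7] asked which vectors of statistics admit nonseparable losses. They showed that expectations and ratios of expectations do, and conjectured that these are the only examples up to link functions. We read the conjecture with two conventions that exclude trivial exceptions. Each coordinate must be elicitable by itself. The conclusion need only hold for a subvector, since one can always append a quantile to a pair of means.

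Our approach comes from Finocchiaro's study of fairness regularizers [4]. That work asks when a non-additive penalty leaves a vector of optimal decisions unchanged. It approaches the question through the property elicited by the penalty and the kinks of the Bayes risk. A nonseparable loss is a separable loss plus just such a penalty, and kinks turn out to decide the conjecture.

For statistics with three derivatives and no redundant coordinate, we prove the following.

- A continuous nonseparable loss exists if and only if some subvector of length at least two is locally a link of a ratio of expectations (Theorem 1).
- For analytic statistics, the coordinates split into blocks. Each block is a single statistic or globally a link of a ratio, and every continuous loss is a sum over the blocks (Theorem 2).
- Without continuity the conjecture fails. There are pairs, nowhere a link of a ratio, whose *order* is an elicitable binary property. The 0-1 loss for that property is a coupling regularizer (Theorem 3).
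- An analytic pair can be coupled by some loss if and only if an explicit planar set contains an arc that is not parallel to an axis (Theorem 4).

In § 3 we locate the reports at which coupling can occur. We treat continuous losses in § 4 and arbitrary losses in § 5, and give examples in § 6.

### 1.1 Literature review

Losses for expectations were characterized by Savage [13], with extensions to vectors and ratios in [1, 7]. Continuous real-valued properties are described by identification functions [10, 14]. Lambert, Pennock and Shoham [10] obtain separability for vectors under the additional requirement that the score reward accuracy in each coordinate.

The closest result is due to Fissler and Ziegel [5]. They combine Osband's first-order principle [11] with the symmetry of second derivatives to give a sufficient condition for separability, which covers quantiles and expectiles. Their expected losses must have locally Lipschitz gradients. Proposition 1 extends their computation to arbitrary losses, and our theorems determine what happens when their condition fails. To our knowledge, neither a counterexample to the conjecture nor a necessary and sufficient condition was known.

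Pęski and Stewart [12] study a related question: when an expectation can be elicited alongside a finite decision without distorting it. Building scores from binary decision problems is familiar in one dimension [3]. Lemma 3 is a version of the classical projective fact that curves whose tangent lines always meet are coplanar. The end of Lemma 4 is the standard passage from local to global incentive constraints (cf. [2]). We borrow the viewpoint of [4], but our proofs do not depend on its results.

## 2 Background

Let $\mathcal P$ be a convex set of distributions on a measurable outcome space $\mathcal Y$, and let $\mathcal E$ be the vector space of affine functions on $\mathcal P$. We identify a function $f$ on $\mathcal Y$ that is integrable under every $p\in\mathcal P$ with the map $p\mapsto f(p):=\mathbb E_pf$. Such functions form a subspace $\mathcal E_0\subseteq\mathcal E$. We evaluate elements of $\mathcal E$ on formal linear combinations of distributions by linearity. The *mass* of a combination is the sum of its coefficients.

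Limits and derivatives in $\mathcal E$ are taken for each fixed $p$. The wedge $f_1\wedge\dots\wedge f_d$ denotes the family of determinants $\det[f_a(p_b)]$, for $p_1,\dots,p_d\in\mathcal P$. It vanishes exactly when the $f_a$ are linearly dependent. In particular, finite-dimensional subspaces are closed under limits. A *box* is a product of nonempty open intervals.

### 2.1 Losses and separability

A *property* is a map $\Gamma=(\Gamma_1,\dots,\Gamma_k):\mathcal P\to\mathbb R^k$, where $k\ge2$. Its report space is $\mathcal T=\Gamma(\mathcal P)$. For $B\subseteq[k]$, we write $\Gamma_B$ for the subvector and $\mathcal T_B$ for its range. A loss $L:\mathcal T\to\mathcal E_0$ *elicits* $\Gamma$ if $\Gamma(p)$ is the unique minimizer of $L(\cdot\,;p)$ for every $p$. Its *Bayes risk* is $\underline L(p)=L(\Gamma(p);p)$.

**Definition 1 (Separable, coupled).** A loss is *separable* if $L(t)=\sum_iL_i(t_i)$ on $\mathcal T$. It is *coupled* if $\partial_i\partial_jL(\cdot\,;p)\ne0$ as a generalized function, for some $p$ and some $i\ne j$.

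A coupled loss is nonseparable, and stays so after any change on a null set of reports. Coupling therefore cannot come from tie-breaking. To show that a loss is coupled, it suffices to find an open family of small axis-parallel rectangles on which its *mixed difference*, the alternating sum over the four corners, is nonzero.

**Definition 2 (Linked ratio).** The subvector $\Gamma_B$ is a *linked ratio on* $O\subseteq\mathcal T_B$ if there are $a\in\mathcal E_0^d$, $b\in\mathcal E_0$ and an injective map $\psi:O\to\mathbb R^d$ such that
$$b(p)>0\quad\text{and}\quad\psi(\Gamma_B(p))=a(p)/b(p)\qquad\text{whenever }\Gamma_B(p)\in O.$$
Links of expectations are the case $b=1$.

### 2.2 Regular properties

**Definition 3 (Regular, analytic).** The property $\Gamma$ is *regular* if each $\Gamma_i$ has an open interval $I_i$ as its range, and there are jointly measurable functions $V_i:I_i\times\mathcal Y\to\mathbb R$, with $\mathbb E_p|V_i(s,Y)|$ locally bounded in $s$, satisfying:

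- **(A1)** For each $p$, the map $s\mapsto V_i(s;p)$ is $C^3$, has the sign of $s-\Gamma_i(p)$, and has positive derivative at $\Gamma_i(p)$.
- **(A2)** For each $t\in\mathcal T$, the origin is interior to $\{(V_i(t_i;p))_{i\le k}:p\in\mathcal P\}$.

It is *analytic* if, in addition, the maps in (A1) are real analytic.

Condition (A2) is the usual nonredundancy assumption [5]. When $\mathcal P$ is open in a finite simplex, it says that the $V_i(t_i)$ are linearly independent.

By (A1), the loss $L^0_i(s)=\int^sV_i$ elicits $\Gamma_i$, so $L^0=\sum_iL_i^0$ elicits $\Gamma$. Any other loss can be written as $L^0+\lambda\mathcal R$. Our question is thus which non-additive regularizers $\mathcal R$ leave $\Gamma$ unchanged. When $t$ is understood, we abbreviate $V_i(t_i)$ to $V_i$, and similarly for derivatives.

### 2.3 Charts and coupling sets

Let $\Gamma$ be regular and fix $t^0\in\mathcal T$. By (A2), there are $p_0,\dots,p_k$ whose vectors $(V_i(t_i^0;p_a))_i$ span a simplex with the origin in its interior. For $t$ near $t^0$, invert the matrix with columns $(1,V_1(p_a),\dots,V_k(p_a))$. This gives combinations $\pi(t),q_1(t),\dots,q_k(t)$ of the $p_a$, with $C^3$ coefficients, such that $\pi$ has mass one, each $q_j$ has mass zero, and
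$$V_l(\pi)=0,\qquad V_l(q_j)=\delta_{lj}.$$
On a small box around $t^0$, which we call a *chart*, the coefficients of $\pi$ are positive. Hence $\Gamma(\pi(t))=t$ there, and $\mathcal T$ is open. Differentiating $V_l(\pi)=0$ gives
$$\partial_i\pi=-c_iq_i,\qquad\text{where }c_i:=V_i'(\pi)>0.\tag{1}$$
So $\pi$ is a local diffeomorphism into the simplex of coefficients. Evaluating at $\pi$ and the $q_j$ shows that $V_1,\dots,V_k,V_i'$ are linearly independent for each $i$.

For $p\in\mathcal P$, put
$$\sigma_p=p-\sum_lV_l(p)\,q_l .$$
This combination has mass one and is annihilated by every $V_l$. Locally in $t$, for small $\epsilon>0$, the combination $(1-\epsilon)\pi+\epsilon\sigma_p$ has positive coefficients, so it lies in the level set $\{\Gamma=t\}$. It follows that
$$f\in\mathcal E\text{ vanishes on }\{\Gamma_B=t_B\}\quad\Longrightarrow\quad f=\sum_{l\in B}f(q_l)V_l.\tag{2}$$
Indeed, $f(\sigma_p)=0$ for all $p$, and $f(q_l)=0$ for $l\notin B$ by (1).

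By (A1), $\Gamma$ is continuous along segments and each $\Gamma_B$ has convex level sets. Therefore $\mathcal T$ and all of its fibers $\{t\in\mathcal T:t_B=\rho\}$ are connected.

**Definition 4 (Coupling set).** For $i\ne j$, let
$$C_{ij}=\{t\in\mathcal T:V_1\wedge\dots\wedge V_k\wedge V_i'\wedge V_j'=0\}.$$

This set is closed in $\mathcal T$. It consists of the reports at which $V_i'$ and $V_j'$ are proportional modulo $V_1,\dots,V_k$, and for fixed $t$ this is an equivalence relation on coordinates. By (2), $t\in C_{ij}$ exactly when the ratio of slopes $V_i'(t_i;p)/V_j'(t_j;p)$ is constant on $\{\Gamma=t\}$.

**Lemma 1.** *Let $f_1(s),\dots,f_d(s)\in\mathcal E$ be $C^1$ and linearly independent on an interval. If their derivatives lie in their span, then the span is constant.*

*Proof.* Write $f'=A(s)f$. Evaluating locally at $d$ distributions with nonzero determinant shows that $A$ is continuous. Every $f(\cdot\,;p)$ solves the same linear differential equation. Hence $f(s)=M(s)f(s_0)$ for an invertible matrix $M(s)$ that does not depend on $p$. ∎

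## 3 Where a regularizer can couple reports

Osband's principle is usually stated for differentiable losses. Concavity of the Bayes risk lets us drop that assumption. The generalized functions below have order at most two and are multiplied only by functions of class at least $C^2$.

**Proposition 1.** *Let $L$ elicit a regular property. Each $L(\cdot\,;p)$ is locally bounded and almost everywhere continuous. On each chart there are generalized functions $h_{ij}$ such that:*

1. *$\partial_iL(\cdot\,;p)=\sum_lV_l(p)\,h_{il}$ for every $p$.*
2. *$h_{ij}=\partial_iH_{ij}$ for a locally bounded function $H_{ij}$, which is continuous if $L$ is.*
3. *For $i\ne j$, the supports of $h_{ij}$ and $h_{ji}$ coincide and lie in $C_{ij}$.*
4. *Suppose $[k]$ is partitioned into blocks, and $h_{ij}=0$ whenever $i,j$ lie in different blocks. Then $\partial_i\partial_jL=0$ for all such $i,j$.*

*Proof.* The function $w\mapsto\min_t\sum_aw_aL(t;p_a)$ is finite, concave and homogeneous on the positive orthant. The vector $(L(t;p_a))_a$ is a supergradient at the coefficient vector of $\pi(t)$. Supergradients are locally bounded, and they converge at points of differentiability. By homogeneity, almost every point of the simplex is such a point. So each $L(\cdot\,;p_a)$ is locally bounded and almost everywhere continuous.

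Fix $p$, and work locally with $\sigma=(1-\epsilon)\pi+\epsilon\sigma_p$. The function $\phi(t)=L(t;\sigma(t))=\underline L(\sigma(t))$ is locally Lipschitz, by concavity on the orthant for $p_0,\dots,p_k,p$. The coefficient of $p$ in $\sigma$ is $\epsilon$, so $L(\cdot\,;p)$ is also locally bounded and almost everywhere continuous.

Optimality gives
$$L(t';\sigma(t')-\sigma(t))\le\phi(t')-\phi(t)\le L(t;\sigma(t')-\sigma(t)).$$
Thus $\partial_i\phi=L(t;\partial_i\sigma)$ almost everywhere. Since $\phi$ is locally Lipschitz, this also holds for generalized derivatives.

For a combination $\tau=\sum_a\tau_a(t)\tilde p_a$, write
$$\langle\partial_iL,\tau\rangle:=\sum_a\tau_a\,\partial_iL(\cdot\,;\tilde p_a)=\partial_i[L(t;\tau)]-L(t;\partial_i\tau).$$
We have shown that this vanishes for $\tau=\sigma$. The same argument applies to $\tau=\pi$, so it vanishes for $\tau=\sigma_p$. This is statement 1, with $h_{ij}:=\langle\partial_iL,q_j\rangle$. Statement 2 holds with $H_{ij}=L(t;q_j)-\int^{t_i}L(\cdot\,;\partial_iq_j)$.

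Differentiating statement 1 gives
$$\partial_j\partial_iL(\cdot\,;p)=\sum_lV_l(p)\,\partial_jh_{il}+V_j'(p)\,h_{ij}.\tag{3}$$
The left side is symmetric in $i$ and $j$. Combining the identities (3) with the coefficients of $\pi$ gives $c_jh_{ij}=c_ih_{ji}$, so the two supports agree. Combining them with the coefficients of $\sigma_p$ then gives
$$\bigl(V_j'(\sigma_p)-\tfrac{c_j}{c_i}V_i'(\sigma_p)\bigr)h_{ij}=0.$$
At a point of the support, the first factor must vanish for every $p$. Hence $V_j'-(c_j/c_i)V_i'$ lies in the span of the $V_l$ there. This proves statement 3.

Finally, let $i\in B$ and $j\in B'$ for distinct blocks $B,B'$. By (3),
$$\partial_j\partial_iL(\cdot\,;p)=\sum_{l\in B}V_l(p)\,\partial_jh_{il}=\sum_{l\in B'}V_l(p)\,\partial_ih_{jl}.$$
Combining these identities with the coefficients of $q_l$, for $l\in B$, gives $\partial_jh_{il}=0$. Statement 4 follows. ∎

## 4 Continuous regularizers

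Proposition 1 allows coupling on a thin set, such as a curve or a Cantor set. The main step is to show that a continuous loss can couple two reports only if their coupling set has interior. Throughout this section, $\Gamma$ is regular.

**Lemma 2.** *Let a continuous loss elicit $\Gamma$. If $h_{ij}\ne0$ on some chart, with $i\neq j$, then $C_{ij}$ contains a box.*

*Proof.* Let $\Sigma$ be the common support of $h_{ij}$ and $h_{ji}$. An *$i$-segment* of a box is a maximal segment in it parallel to axis $i$. We first prove:

$(\ast)$ *Every box in the chart that meets $\Sigma$ has a sub-box, each of whose $i$-segments contains infinitely many points of $\Sigma$. The same holds for $j$.*

Since $\partial_iH_{ij}\neq0$ on the box, $H_{ij}$ is nonconstant on some $i$-segment. By continuity, it is nonconstant on all nearby ones. Off $\Sigma$, it is locally constant along these segments. If a segment met $\Sigma$ in finitely many points, continuity would make $H_{ij}$ constant on it. This proves $(\ast)$ for $i$, and $H_{ji}$ gives it for $j$.

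Consequently, if a $C^1$ function $F$ vanishes on $\Sigma$, then so does $\partial_jF$. Otherwise, on a small box meeting $\Sigma$, each $j$-segment would contain at most one zero of $F$.

Put $\omega=V_i'\wedge\bigwedge_{l\ne j}V_l$, which does not depend on $t_j$. Let $W=\operatorname{span}(V_1,\dots,V_k,V_i')$, which has dimension $k+1$. We know that $\omega\wedge V_j\wedge V_j'=0$ on $\Sigma$. Applying the last observation twice to these determinants gives, on $\Sigma$,
$$\omega\wedge V_j\wedge V_j''=0,\qquad\omega\wedge V_j'\wedge V_j''+\omega\wedge V_j\wedge V_j'''=0.$$
Thus $V_j',V_j''\in W$ on $\Sigma$. The term $\omega\wedge V_j'\wedge V_j''$ then has $k+2$ factors in $W$ and vanishes. So $V_j'''\in W$ on $\Sigma$ as well.

Let $T=\operatorname{span}\{V_l:l\ne i,j\}$, and choose an integer $d$ and a box $U$ as follows.

- If $V_j,V_j',V_j''$ are independent modulo $T$ at some point of $\Sigma$, let $d=2$. Let $U$ be a box around that point on which they stay independent.
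- Otherwise let $d=1$, and let $U$ be the chart.

Define $O=T+\operatorname{span}(V_j,\dots,V_j^{(d)})$. In both cases the listed generators are independent on $U$, and
$$V_j^{(d+1)}\in O\subseteq W\qquad\text{on }\Sigma\cap U.$$
By $(\ast)$, we may shrink $U$ so that every $i$-segment meets $\Sigma$. The relation $V_j^{(d+1)}\in O$ does not involve $t_i$, so it now holds on all of $U$. By Lemma 1, $O$ does not depend on $t_j$.

The space $O+\operatorname{span}(V_i,V_i')$ is therefore constant on $j$-segments. It contains $V_1,\dots,V_k,V_i',V_j'$, and it has dimension $k+1$ at points of $\Sigma$. Shrink $U$ once more so that every $j$-segment meets $\Sigma$. Then $U\subseteq C_{ij}$. ∎

**Lemma 3.** *Let $U$ be a chart that each coupling set either contains or misses. Let $B$ be a class of the resulting equivalence relation, with $|B|\ge2$. Then*
$$W_B=\operatorname{span}\{V_l(s):l\in B,\ s\in U_l\}$$
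*has dimension $|B|+1$, and $\Gamma_B$ is a linked ratio on a nonempty open set.*

*Proof.* For distinct $i,j\in B$, write $V_i'=\theta V_j'+\sum_l\alpha_lV_l$. Evaluating at $\pi$ and the $q_l$ shows that the coefficients are $C^2$. For $l\notin B$, differentiation in $t_l$ gives
$$\alpha_lV_l'\in\operatorname{span}(V_1,\dots,V_k,V_j').$$
Since $U$ misses $C_{jl}$, we get $\alpha_l=0$.

Hence the span of $(V_l)_{l\in B}$ and $V_j'$ is the same space, of dimension $|B|+1$, for every $j\in B$. Given $i\in B$, apply Lemma 1 to this basis with some $j\ne i$. It shows that the space does not depend on $t_i$. The space is therefore constant, so it contains $W_B$. It equals $W_B$, because $W_B$ is closed under limits and so contains $V_j'$.

Fix $i\in B$, and suppose $\Gamma_B(p)=t_B$ with $t\in U$. Evaluation at $p$ and evaluation at $\pi(t)$ both annihilate the hyperplane $\operatorname{span}(V_l)_{l\in B}$ of $W_B$. Both are positive on $V_i'$. So they are positive multiples of each other on $W_B$. Conversely, the positive ray of this functional determines the signs of all $V_l(s;p)$ with $l\in B$ and $s\in U_l$, and hence determines $t_B$.

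Fix $t^0\in U$, put $b=V_i'(t_i^0)$, and complete it to a basis $(a,b)$ of $W_B\subseteq\mathcal E_0$. For $t$ near $t^0$ we have $b(\pi(t))>0$. There, $b(p)>0$ and $a(p)/b(p)$ is an injective function of $\Gamma_B(p)$. ∎

The next lemma parallels the message of [4]: each summand must elicit its own part of the property.

**Lemma 4.** *Partition $[k]$ into blocks $B$ with each $\mathcal T_B$ simply connected. Let a continuous loss $L$ elicit $\Gamma$, and suppose $\partial_i\partial_jL=0$ whenever $i,j$ lie in different blocks. Then $L(t)=\sum_BL_B(t_B)$, where each $L_B$ is continuous and elicits $\Gamma_B$.*

*Proof.* On any box in $\mathcal T$ containing $t^0$, mollification gives
$$L(t)=L(t^0)+\sum_B\bigl[L(t_B,t^0_{-B})-L(t^0)\bigr].$$
For $t\in\mathcal T$, consider the germ at $t_B$ of $\rho\mapsto L(\rho,t_{-B})$, up to additive constants. By the display, it is locally constant along the fiber over $t_B$. That fiber is connected, so the germ depends only on $t_B$.

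Over a box, all these germs come from one function. Since $\mathcal T_B$ is simply connected, they come from a single continuous function $L_B:\mathcal T_B\to\mathcal E_0$. The difference $L-\sum_BL_B$ is locally constant, hence constant, and we absorb it into one summand.

Now take $p,p'\in\mathcal P$, and set $p_s=(1-s)p+sp'$ and $\rho_s=\Gamma_B(p_s)$. The path $\Gamma(p_s)$ is compact in the open set $\mathcal T$. So for $s<s'$ sufficiently close, uniformly in $s$, exchanging the $B$-coordinates of $\Gamma(p_s)$ and $\Gamma(p_{s'})$ gives two reports in $\mathcal T$. Then $D=L_B(\rho_{s'})-L_B(\rho_s)$ satisfies
$$D(p_s)\ge0\ge D(p_{s'}),$$
strictly if $\rho_s\ne\rho_{s'}$. Since $D$ is affine, $D(p)\ge D(p_s)$. Summing over a fine partition of $[0,1]$ gives $L_B(\rho_1;p)>L_B(\rho_0;p)$ whenever $\rho_1\ne\rho_0$. ∎

**Theorem 1.** *For a regular property $\Gamma$, the following are equivalent.*

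1. *Some continuous nonseparable loss elicits $\Gamma$.*
2. *Some coupling set $C_{ij}$ has nonempty interior.*
3. *Some subvector $\Gamma_B$ with $|B|\ge2$ is a linked ratio on a nonempty open set.*

*Proof.* (1 ⇒ 2) Suppose no coupling set has interior, and let a continuous loss elicit $\Gamma$. By Lemma 2, $h_{ij}=0$ for all $i\ne j$. Proposition 1 and Lemma 4, with singleton blocks, show that the loss is separable.

(2 ⇒ 3) Start with a chart inside $C_{ij}$. The finitely many coupling sets are closed, so we can shrink the chart until each one contains or misses it. Apply Lemma 3 to the class containing $i$ and $j$.

(3 ⇒ 1) Take a chart $U$ whose projection $U_B$ lies in the given open set. There $\psi(t_B)=a(\pi(t))/b(\pi(t))$, so $\psi$ is $C^3$. Being injective, it has rank $|B|$ somewhere, by the constant rank theorem. After shrinking $U$ and discarding coordinates of $a$, we may assume that $\psi$ is a diffeomorphism from $U_B$ onto an open subset of $\mathbb R^{|B|}$.

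Let $g\ne0$ be smooth with compact support in that image. Writing $\psi$ for $\psi(t_B)$, define
$$\mathcal R(t_B)=g(\psi)\,b+\nabla g(\psi)\cdot(a-\psi b)$$
on $U_B$, and set $\mathcal R=0$ elsewhere. Then $\partial_i\mathcal R=(\partial_i\psi)^\top\nabla^2g(\psi)\,(a-\psi b)$. By (2), this equals $\sum_{l\in B}K_{il}(t_B)V_l$ for a continuous, compactly supported matrix $K$. Choose $\lambda>0$ so small that $I+\lambda K$ is invertible everywhere.

Fix $p$. On $\prod_{l\in B}I_l$, the function $\sum_{l\in B}L_l^0(t_l;p)+\lambda\mathcal R(t_B;p)$ has gradient $(I+\lambda K)(V_l(t_l;p))_{l\in B}$. Its only critical point is $\Gamma_B(p)$. Consider any compact product of intervals whose interior contains this point and the support of $\mathcal R$. By (A1), the outward derivative is positive on each face. So $\Gamma_B(p)$ is the unique minimizer, and $L^0+\lambda\mathcal R$ elicits $\Gamma$.

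Finally, $\mathcal R$ is nonzero, because $\mathcal R(t_B;\pi(t))=g(\psi)b(\pi(t))$. A nonzero function with compact support in a box is not a sum of functions of two complementary, nonempty sets of coordinates. So this loss is nonseparable. ∎

Intuitively, a continuous regularizer can tie reports together only if some of them are, on an open set, a reparametrized ratio of means. For analytic properties this structure extends to the whole range.

**Theorem 2.** *Let $\Gamma$ be analytic. Put distinct coordinates $i$ and $j$ in the same block when $C_{ij}=\mathcal T$.*

1. *For each block with $|B|\ge2$, the subvector $\Gamma_B$ is a linked ratio on all of $\mathcal T_B$.*
2. *A continuous loss elicits $\Gamma$ if and only if it equals $\sum_BL_B(t_B)$, where each $L_B$ is continuous and elicits $\Gamma_B$.*

*No finer partition satisfies statement 2.*

*Proof.* The set $\mathcal T$ is connected and the determinants defining $C_{ij}$ are analytic. So each coupling set is either $\mathcal T$ or nowhere dense. Choose a chart missing those of the second kind, and apply Lemma 3 to a block $B$ with $|B|\ge2$.

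By analytic continuation, $V_l(s)\in W_B$ for all $l\in B$ and all $s\in I_l$. The argument of Lemma 3 now shows, for every $p$, that $\Gamma_B(p)$ and the positive ray of evaluation at $p$ on $W_B$ determine each other.

These rays form a convex cone in $W_B^*$ that omits the origin. The cone is open, because by (1) the evaluations at $\pi$ and at $\partial_l\pi$, for $l\in B$, form a basis of $W_B^*$. By separation, some $b\in W_B$ is positive on the whole cone. Completing $b$ to a basis $(a,b)$ proves statement 1.

The resulting map $\psi:\mathcal T_B\to\mathbb R^{|B|}$ is a continuous injection with convex image. By invariance of domain, $\mathcal T_B$ is simply connected. The "only if" part of statement 2 now follows from Lemma 2, Proposition 1 and Lemma 4. The "if" part is immediate. The regularizer built in Theorem 1 shows that no block can be split. ∎

The losses for each kind of block are already known, from [10, 14] for single statistics and from [7] for ratios. Theorem 2 reduces the description of all continuous losses for $\Gamma$ to those two cases.

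## 5 Discontinuous regularizers

The proof of Proposition 1 shows that a loss can jump only where its Bayes risk has a kink. We now use a kink to couple reports along a curve.

### 5.1 A counterexample to the conjecture

Let the outcome be $(X,Z)\in\mathbb R\times\{0,1\}$. Let $\mathcal P$ consist of the laws under which $X$ is a finite mixture of Gaussians and $0<\Pr[Z=1]<1$. Writing $F$ for the distribution function of $X$, define
$$\Gamma_1=F^{-1}(1/2),\qquad\Gamma_2=F^{-1}(\Pr[Z=1]).$$
For example, if $X$ is a credit score and $Z$ indicates default, then $\Gamma_1$ is the median score. The statistic $\Gamma_2$ is the cutoff at which the rejection rate equals the default rate.

**Theorem 3.** *This pair is analytic. For every $\lambda>0$, it is elicited by the coupled loss*
$$L(t,(x,z))=(t_1-x)_+-\tfrac12t_1+(t_2-x)_+-zt_2+\lambda\,\mathbf 1\bigl\{z\ne\mathbf 1\{t_2>t_1\}\bigr\}.$$
*It is not a linked ratio on any nonempty open set, and it is not a function of finitely many expectations.*

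*There is also an analytic pair, on the full-support distributions over four outcomes, that has a coupled loss and is nowhere a linked ratio.*

*Proof.* Take $V_1(s)=\mathbf 1\{x\le s\}-\frac12$ and $V_2(s)=\mathbf 1\{x\le s\}-z$. Their expectations are analytic with positive derivative, so (A1) holds. For (A2), take $X$ and $Z$ independent. Translating $X$ moves $V_1$ at a nonzero rate, while changing $\Pr[Z=1]$ moves only $V_2$.

The separable part of $L$ elicits $\Gamma$. The regularizer is the 0-1 loss for predicting $Z$ by $\mathbf 1\{t_2>t_1\}$. We have $\Gamma_2>\Gamma_1$ exactly when $\Pr[Z=1]>\frac12$, so the true report also minimizes the expected regularizer. Hence $L$ elicits $\Gamma$. A rectangle with exactly one corner in $\{t_2>t_1\}$ has mixed difference $\pm\lambda(1-2z)$, so $L$ is coupled.

Suppose $t_1\ne t_2$. For every variance $v$, a law with $X\sim N(t_1,v)$ and $\Pr[Z=1]=F(t_2)$ lies in $\{\Gamma=t\}$. The ratio of slopes $F'(t_1)/F'(t_2)$ varies with $v$. Thus $C_{12}$ lies in the diagonal, and Theorem 1 shows that $\Gamma$ is nowhere a linked ratio.

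Next, take any $f_1,\dots,f_d\in\mathcal E_0$. The $V_1(s)$ span an infinite-dimensional space, so some $V_1(s)$ lies outside $\operatorname{span}(1,f_1,\dots,f_d)$. There is then a combination $\mu$ of mass zero with every $f_a(\mu)=0$ and $V_1(s;\mu)\ne0$. Mix the distributions occurring in $\mu$, all with positive weight, with one more if necessary, to obtain $p$ with median $s$. For small $\epsilon\neq0$, the law $p+\epsilon\mu$ has the same expectations $f_a$ but a different median.

For the finite example, let $\mathcal Y=\{(0,0),(1,0),(2,0),(2,1)\}$. Replace $\mathbf 1\{x\le s\}$ by $\kappa(s-x)$, where $\kappa$ is the logistic function. Correspondingly, replace $F(s)$ by $\mathbb E\,\kappa(s-X)$ and $(s-x)_+$ by $\log(1+e^{s-x})$.

Condition (A2) holds because $V_1$ is a nonzero function of $x$ alone and $V_2$ is not. The range is open and meets the diagonal. So the same regularizer gives a coupled loss eliciting the pair.

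The coupling set is the zero set of $\det(V_1,V_1',V_2,V_2')$. On the diagonal, the $t_2$-derivative of this determinant is
$$\det\bigl(V_1,\,V_1',\,\tfrac12-z,\,V_1''\bigr).$$
This is a nonzero multiple of the Wronskian of the functions $\kappa(s-x)-\frac12$ for $x=0,1,2$. These analytic functions have different complex poles, so they are independent and their Wronskian is not identically zero. Hence $C_{12}$ has empty interior, and Theorem 1 applies again. ∎

Four outcomes are necessary, since $C_{12}=\mathcal T$ whenever $\dim\mathcal E\le3$.

### 5.2 All analytic pairs

A *slanted arc* is the graph, over an open interval, of a smooth function whose derivative never vanishes.

**Theorem 4.** *An analytic pair is elicited by a coupled loss if and only if $C_{12}$ contains a slanted arc. The "if" direction holds for every regular pair.*

*Proof.* Suppose $C_{12}$ contains a slanted arc. Shorten it so that it lies in a chart and its defining function extends to a diffeomorphism $I_1\to I_2$. Reparametrize $\Gamma_2$ by this map, changing the sign of $V_2$ if the map is decreasing. The arc becomes $\{(s,s):s\in J\}$ for an interval $J$.

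On the arc, put $P(s)=V_1(s)-(c_1/c_2)V_2(s)$. Since the arc lies in $C_{12}$, we have $P'\in\operatorname{span}(V_1,V_2)$. Choose a nonzero smooth $\beta\ge0$ with compact support in $J$. Then
$$(\beta P)'=a_1V_1+a_2V_2$$
for continuous, compactly supported functions $a_1,a_2$. Let $A_i(s)=\int_{\inf J}^sa_iV_i$, so that $A_1(s)+A_2(s)=\beta(s)P(s)$. Choose $\lambda>0$ with $\lambda|a_i|<1$, and define
$$L^-=L^0,\qquad L^+=L^0+\lambda\bigl(A_1(t_1)+A_2(t_2)\bigr).$$
Both expected losses strictly decrease when a coordinate moves toward its true value. Let $L=L^+$ on $\{t_1>t_2\}$ and $L=L^-$ elsewhere.

Fix $p$, put $\gamma=\Gamma(p)$, and suppose $\gamma_1\ge\gamma_2$. Then $L(\gamma;p)=L^+(\gamma;p)$. This includes the case $\gamma_1=\gamma_2$, where $\beta P(\gamma_1;p)=0$. Every other report with $t_1>t_2$ is therefore strictly worse than $\gamma$.

If $t_1\le t_2$, let $s$ be the point of $[\gamma_2,\gamma_1]$ nearest to $t_1$. It lies between $t_i$ and $\gamma_i$ for both $i$, and (A1) gives $\beta(s)P(s;p)\le0$. Therefore
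$$L^-(t;p)\ge L^-((s,s);p)\ge L^+((s,s);p)\ge L^+(\gamma;p).$$
The first or last inequality is strict unless $t=\gamma$. The case $\gamma_1<\gamma_2$ is symmetric, so $L$ elicits $\Gamma$.

Choose $s$ and $p$ with $\beta(s)P(s;p)\ne0$. Small rectangles near $(s,s)$ with exactly one corner in $\{t_1>t_2\}$ have mixed difference close to $\pm\lambda\beta(s)P(s;p)$. So $L$ is coupled.

Conversely, suppose the pair is analytic and $C_{12}$ contains no slanted arc. Then some defining determinant is not identically zero. By Łojasiewicz's structure theorem [9, Ch. 6], its zero set is a countable union of points and connected analytic curves.

A curve among these that does not lie in an axis-parallel line has a slanted subarc. So some defining determinant is not identically zero along it, and it meets $C_{12}$ in a countable set. Thus countably many axis-parallel lines cover $C_{12}$.

Let $L$ elicit $\Gamma$, and suppose the common support $\Sigma$ of $h_{12}$ and $h_{21}$ is nonempty on some chart. By Baire's theorem, there is a box in which $\Sigma$ is nonempty and lies in one line. Say this line is parallel to axis $i$, and let $j$ be the other index.

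On both sides of the line, $H_{ij}$ agrees almost everywhere with a function of $t_j$ alone. The line is null, so the same holds on the whole box. Then $h_{ij}=\partial_iH_{ij}=0$ there, a contradiction. By Proposition 1, $L$ is not coupled. ∎

Analytic pairs therefore fall into three classes.

| Coupling set | Linked ratio? | Coupled losses |
|---|---|---|
| All of $\mathcal T$ | Globally | Exist, and can be continuous |
| A proper subset containing a slanted arc | Nowhere | Exist, and are all discontinuous |
| Contains no slanted arc | Nowhere | Do not exist |

## 6 (Non)separability in examples

**Quantiles.** Consider quantiles at distinct levels, on the distributions with smooth positive densities. Here $V_i(s;p)=F(s)-\alpha_i$. At distinct points, the values of $F$ and $F'$ can be perturbed independently. So (A2) holds and every coupling set is empty. By Proposition 1, no loss eliciting these quantiles is coupled. On this class, the conclusion of [5] thus holds up to null sets with no regularity assumption on the loss.

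**Local ratios.** Theorem 1 cannot be made global for smooth properties. On the full-support distributions over $\{-1,1\}^3$, take
$$V_1(s)=s-y_1,\qquad V_2(s)=s-y_2-\chi(s)y_3,$$
where $\chi$ is smooth, vanishes for $s\le0$, and satisfies $0<\chi'\le\frac12$ for $s>0$. Then $C_{12}=\mathcal T\cap\{t_2\le0\}$, so a continuous nonseparable loss exists. Theorem 1, applied to the distributions with $\Gamma_2>0$, shows that the pair is not a linked ratio there.

**Populations.** We close with a continuous analogue of the setting of [4], in which every agent should receive the same statistic of their own outcome. Outcomes may be correlated across agents.

**Corollary 1.** *Let $\mathcal Y$ be finite. Let $\gamma$ be a real statistic of full-support distributions, with open range and an analytic identification function $V$ as in (A1). For full-support laws $p$ on $\mathcal Y^k$ with marginals $p^{(i)}$, put $\Gamma_i(p)=\gamma(p^{(i)})$. Then $\Gamma$ has a continuous nonseparable loss if and only if $\gamma$ is a link of an expectation.*

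*Proof.* Each $V(s)$ is nonconstant, and nonconstant functions of different coordinates are linearly independent. So $\Gamma$ is analytic. The "if" direction follows from Theorem 1.

For the converse, the proof of Theorem 2 gives a block $B$ with $|B|\ge2$ whose identification functions span a space of dimension $|B|+1$. Let $d$ be the dimension of $\operatorname{span}_sV(s)$ modulo constants. Functions of different coordinates are independent modulo constants, so $|B|d\le|B|+1$. Hence $d=1$.

Thus $V(s)=\alpha(s)+\beta(s)f$ for a fixed function $f$, with $\beta(s)\neq0$. It follows that $\gamma$ has the same level sets as the expectation of $f$. ∎

## 7 Discussion and Conclusion

We have studied nonseparable losses as regularizers that preserve a vector-valued property. The conjecture of Frongillo and Kash fails because a regularizer may elicit a discrete feature of the vector, such as the order of two coordinates. For continuous losses, the conjecture holds locally for regular properties and globally for analytic ones.

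**Limitations and considerations.** The positive results assume three derivatives of the expected identification functions, and that no coordinate is redundant. They also require a convex family of distributions, so Corollary 1 does not cover populations known to have independent outcomes. Our classification for discontinuous losses covers only pairs.

**Future work.** It remains open whether Theorem 1 holds for properties that are merely continuous. It would also be useful to extend Theorem 4 to longer vectors, where a kink might involve three or more coordinates at once.
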